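# A SHORT PROOF OF HORIBE'S THEOREM ON PATTERN RECOGNITION BY RANDOM NET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A recognizing system can learn the frequencies of single signals far more easily than their joint distribution. It is therefore natural to ask for a transformation which weakens the dependence among the components of a pattern and yet loses no information. Horibe [4] showed that a random net of AND-neurons and OR-neurons does this, in the following sense. Suppose that all patterns have the same number of 1's, that they share a constant block of 1's and an equal block of 0's, and that the layers widen at a prescribed rate. If both the number of inputs and the number of layers are large, then the net is one-to-one with probability near 1, and any fixed number of outputs, chosen in advance, are nearly independent on the average over nets.

The argument of [4] carries normal approximations through the layers, linearizes a recursion for the overlap of two patterns, expands a second moment, and ends with characteristic functions and Lévy's continuity theorem. Along the way some random quantities are replaced by their means. We know of no other proof, though we have not seen the sequel announced at the end of [4].

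Similar nets have been studied since for other purposes. Fournier, Gardy and Genitrini [2] showed that balanced AND/OR trees compute threshold functions in the limit of large depth. Machta, DeDeo, Mertens and Moore [5] treated the proportion of 1's in an evenly mixed AND/OR circuit as an unbiased random walk. Two runs of one layered random circuit are compared in [6] and [7].

Our aim is to derive both halves of Horibe's theorem, with no approximation, from one identity. Present two patterns to the net, and let $a$ and $b$ be the proportions of a layer on which they give the signals $(1,0)$ and $(0,1)$. In the next layer the expected proportions are

$$a-ab\qquad\text{and}\qquad b-ab .$$

When $a$ and $b$ start equal, they wear each other down. Each output is then nearly constant, and nearly constant variables are nearly independent. When $b$ stays away from 1, the widening of the layers keeps $a$ from vanishing. For a suitable pair of patterns this yields an output which copies a given input.

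The identity is an elementary computation of the kind made in the works above, and its case $a=b$ is Horibe's overlap recursion. The idea of proving one-to-oneness by copying inputs is also his. What we add is the short route from the identity to the theorem, with explicit bounds. The only outside result which the proof needs is Kolmogorov's inequality.

## 2. The two requirements.

Let $F\subset\{0,1\}^n$ be the *pattern space*. The *categories* are $K$ probability distributions $P^{(1)},\dots,P^{(K)}$ on $F$, each with an a priori probability. Once its connections are drawn, a net defines a map $\varphi$ from $F$ to the output patterns. We write $\mathrm{Prob}$ and $\mathcal E$ for probability and expectation over the connections.

Choose $s\ge2$ output neurons before the connections are drawn, and let $x_1(f),\dots,x_s(f)$ be their signals under the pattern $f$. When $f$ has distribution $P$, let $\mu$ be the joint law of these signals and $\tilde\mu$ the product of their marginal laws. Put

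$$d(P)=\max_{A\subset\{0,1\}^s}|\mu(A)-\tilde\mu(A)| .$$

In [4] a net is *pattern recognizable* when it meets two requirements, whose meaning is fixed by Lemmas 6 and 4 of that paper:

(a) *Almost independence.* For each fixed $s$ and each category $k$, the mean $\mathcal E\,d(P^{(k)})$ is arbitrarily small.

(b) *Almost one-to-oneness.* The probability that $\varphi$ is one-to-one on $F$ is arbitrarily near 1.

Horibe measures dependence by the difference between $E[x_1\cdots x_s]$ and $E[x_1]\cdots E[x_s]$, where $E$ is expectation under $P$, and by the difference of the characteristic functions of $\mu$ and $\tilde\mu$. These are at most $d(P)$ and $2d(P)$ in modulus, so our form of (a) covers both.

When $\varphi$ is one-to-one, observing $\varphi(f)$ is the same as observing $f$. The a posteriori probabilities of the categories, and hence the decision, are then unchanged by the net.

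## 3. The random net and the pattern space.

Let $n\ge4$, and fix disjoint sets $I_3,I_4$ of input points, each having $\tau n\ge1$ elements. As in [4], we assume that *every pattern in $F$ is 1 on $I_3$ and 0 on $I_4$, and all patterns in $F$ have the same number of 1's.*

The net has layers $\mathcal L_0,\dots,\mathcal L_L$, where $L\ge1$. The layer $\mathcal L_0$ consists of the $N_0=n$ input points, and $\mathcal L_L$ gives the output. For $r\ge1$, the layer $\mathcal L_r$ consists of $N_r/2$ AND-neurons and $N_r/2$ OR-neurons. Each neuron has two *sources* in the preceding layer, and all sources are chosen independently and uniformly. Every signal in the net is thus a non-decreasing function of the input pattern.

We take the widths of [4], rounded up to even integers, or any larger ones:

$$N_{r+1}\ge\frac1\tau\,N_r\log N_r .\tag{1}$$

Since $\tau\le1/2$ and $\log n>1$, each layer is at least twice as wide as the one before. Hence

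$$N_r\ge2^rn,\qquad \eta:=\sum_{r=1}^{L}\frac1{N_r}\le\frac2{N_1}\le\frac{2\tau}{n\log n}\le\frac1n .\tag{2}$$

## 4. Changes of the disagreeing areas.

Fix a pair $(f,g)$ of elements of $\{0,1\}^n$, not necessarily in $F$. Call a point of the net *positive* if its signal is 1 under $f$ and 0 under $g$, and *negative* in the reverse case. Let $a_r$ and $b_r$ be the proportions of positive and negative points in $\mathcal L_r$. Write $\mathcal E_r$ for expectation given the connections up to $\mathcal L_r$.

**LEMMA 1.** *For every pair $(f,g)$ and $0\le r<L$,*

$$\mathcal E_r\,a_{r+1}=a_r-a_rb_r,\qquad \mathcal E_r\,b_{r+1}=b_r-a_rb_r .\tag{3}$$

*The difference $\Delta_r=a_r-b_r$ is a martingale, and $\mathcal E(\Delta_r-\Delta_0)^2\le\eta$ for all $r\le L$.*

*Proof.* Let $c$ and $z$ be the proportions of $\mathcal L_r$ with signals $(1,1)$ and $(0,0)$. An AND-neuron of $\mathcal L_{r+1}$ is positive when its sources are both 1 under $f$ but not both 1 under $g$. This has probability $(a_r+c)^2-c^2$. Dually, an OR-neuron is positive with probability $(a_r+z)^2-z^2$. The mean of these two numbers is

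$$a_r(a_r+c+z)=a_r(1-b_r).$$

Exchanging $f$ and $g$ gives the second formula in (3), and subtraction shows that $\Delta_r$ is a martingale.

Given the connections up to $\mathcal L_r$, the variable $\Delta_{r+1}$ is an average of $N_{r+1}$ independent variables with values in $[-1,1]$. Its conditional variance is therefore at most $1/N_{r+1}$, and the variances of martingale increments add. ∎

## 5. One-to-oneness.

We use Kolmogorov's inequality [1, Chapter VII]: for a square integrable martingale $M_0,\dots,M_L$ and $t>0$, the probability that $|M_r-M_0|\ge t$ for some $r$ is at most $\mathcal E(M_L-M_0)^2/t^2$.

**LEMMA 2.** *Under the assumptions of Section 3, for every $L$, except with probability at most*

$$\frac{8}{\tau n\log n}+\frac2{\sqrt n},$$

*each input point $\nu\notin I_3\cup I_4$ has an output neuron which emits $f(\nu)$ for all $f\in F$. In that case $\varphi$ is one-to-one on $F$.*

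*Proof.* Let $f^-$ be the pattern which is 1 exactly on $I_3$, and $f^+$ the pattern which is 0 exactly on $I_4$. By monotonicity the pair $(f^+,f^-)$ has no negative points. Its proportion $u_r$ of positive points is thus the martingale of Lemma 1, with $u_0=1-2\tau$. By Kolmogorov's inequality with $t=\tau/2$,

$$u_r\le1-\tfrac32\tau\quad\text{for all } r,\tag{4}$$

except with probability at most $4\eta/\tau^2\le8/(\tau n\log n)$.

Fix $\nu\notin I_3\cup I_4$. Let $p$ be $f^-$ with its $\nu$-th component raised to 1, and let $q$ be $f^+$ with its $\nu$-th component lowered to 0. A pattern $f\in F$ satisfies $f\ge p$ if $f(\nu)=1$, and $f\le q$ if $f(\nu)=0$. So a neuron which is positive for $(p,q)$ emits $f(\nu)$ for all $f\in F$. It suffices to show that $a_L>0$ for the pair $(p,q)$.

For this pair $a_0=1/n$. Also $b_r\le u_r$, because $f^-\le p$ and $q\le f^+$, so that a point negative for $(p,q)$ is positive for $(f^+,f^-)$.

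Condition on the connections up to $\mathcal L_r$, and suppose that $a_r>0$ and $u_r\le1-\frac32\tau$. The neurons of $\mathcal L_{r+1}$ are positive independently, and by (3) and (1) their probabilities have the sum

$$N_{r+1}\,a_r(1-b_r)\ \ge\ N_{r+1}\cdot\frac1{N_r}\cdot\frac{3\tau}2\ \ge\ \frac32\log N_r .$$

Since $1-y\le e^{-y}$, the probability that none is positive is at most $N_r^{-3/2}$.

Now sum over $\nu$ and over the first layer with no positive point. The probability that (4) holds and yet $a_L=0$ for some $\nu$ is at most

$$n\sum_{r\ge0}(2^rn)^{-3/2}\le\frac2{\sqrt n}.\qquad∎$$

## 6. Independence.

**LEMMA 3.** *Under the assumptions of Section 3, for every distribution $P$ on $F$ and every $s$ output neurons chosen in advance,*

$$\mathcal E\,d(P)\le2(s-1)\sqrt{\frac2L+\frac1n}\,.$$

*Proof.* Take $f,g\in F$. They have the same number of 1's, so $\Delta_0=0$ and $\mathcal E\Delta_r^2\le1/n$. Put $\delta_r=\mathcal E(a_r+b_r)$. By (3) we have $\delta_r-\delta_{r+1}=2\,\mathcal E[a_rb_r]\ge0$. Hence, for $r<L$,

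$$\delta_L^2\le\delta_r^2\le\mathcal E(a_r+b_r)^2=4\,\mathcal E[a_rb_r]+\mathcal E\Delta_r^2\le2(\delta_r-\delta_{r+1})+\frac1n .$$

Averaging over $r=0,\dots,L-1$ and using $\delta_0\le1$ gives $\delta_L^2\le2/L+1/n$. Any output neuron has the same law as all those of its kind, and these make up half of $\mathcal L_L$. Therefore

$$\mathrm{Prob}\{x_i(f)\ne x_i(g)\}\le2\delta_L\le2\sqrt{\frac2L+\frac1n}\qquad(f,g\in F).\tag{5}$$

Now draw $f_1,\dots,f_s$ from $P$, independently of each other and of the net. For a fixed net, the vectors

$$\bigl(x_1(f_1),x_2(f_1),\dots,x_s(f_1)\bigr)\quad\text{and}\quad\bigl(x_1(f_1),x_2(f_2),\dots,x_s(f_s)\bigr)$$

have the laws $\mu$ and $\tilde\mu$. So $d(P)$ is at most the probability that they differ, which requires $x_i(f_1)\ne x_i(f_i)$ for some $i\ge2$. Average over the net and apply (5) to each of these $s-1$ events. ∎

## 7. Conclusion.

Lemmas 3 and 2 are the requirements (a) and (b). Together they give Horibe's theorem.

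**THEOREM.** *Let the pattern space and the AND/OR net be as in Section 3. If $n$ and $L$ are both sufficiently large, the net is pattern recognizable in the sense of (a) and (b).*

*More precisely, given $K$, $s$ and $\varepsilon>0$, there are $n_0$ and $L_0$, depending on these three numbers only, with the following property. For all $n\ge n_0$ and $L\ge L_0$, any $K$ categories on $F$, and any $s$ output neurons chosen in advance, with probability at least $1-\varepsilon$ the map $\varphi$ is one-to-one on $F$ and $d(P^{(k)})\le\varepsilon$ for every $k$.*

*Proof.* Since $\tau n\ge1$, Lemmas 2 and 3 and Markov's inequality bound the probability of failure by

$$\frac8{\log n}+\frac2{\sqrt n}+\frac{2K(s-1)}{\varepsilon}\sqrt{\frac2L+\frac1n}\,.$$

This tends to 0 as $n$ and $L$ tend to infinity in any manner. ∎

We close with three remarks, which the proof does not use. The first two show that the restrictions in the statement, here and in [4], cannot be dropped.

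*Depth alone is not enough.* With probability $n^{-2N_1}$, all sources of $\mathcal L_1$ are one given input point $\nu$. Every output then equals $f(\nu)$, and any two outputs have covariance $\mathrm{Var}_P\,f(\nu)$. Unless $P$ is concentrated on one pattern, $\mathcal E\,d(P)$ is therefore bounded away from 0 when $n$ and $N_1$ are fixed and $L\to\infty$. Lemma 6 of [4] must be read with $n$ large as well, as it is in the theorem of that paper.

*Independence does not extend to the whole output layer.* Take distinct $f,g\in F$. Let $P^{(1)}$ be concentrated on $f$ and let $P^{(2)}$ be uniform on $\{f,g\}$, with a priori probabilities $1/4$ and $3/4$. The two patterns differ in at least two places, so on the event of Lemma 2 their images differ in $m\ge2$ places. Under $P^{(2)}$ the product of all the output marginals gives each image the mass $2^{-m}\le1/4$, whereas its true mass is $1/2$. At $\varphi(f)$ the a posteriori rule selects category 2, since $3/8>1/4$. The same rule computed from the product of all marginals selects category 1, since $1/4>3/16$. Thus (a) does not justify applying the product formula (1) of [4] to all outputs at once.

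*The rate in Lemma 2 can be sharpened.* The Azuma–Hoeffding inequality [3] states that a martingale starting at 0, with increments bounded in modulus by $c_i$, ever exceeds $t>0$ with probability at most $\exp(-t^2/(2\sum c_i^2))$. Apply it to $u_r-u_0$, exposing one neuron at a time, so that $\sum c_i^2=\eta$. With $t=\tau/\log n$ in place of $\tau/2$, the exponent $3/2$ in the proof becomes $2-1/\log n$, and the bound becomes

$$\exp\Bigl(-\frac{\tau n}{4\log n}\Bigr)+\frac{2e}{n}.$$

For fixed $\tau$ this is $O(1/n)$, the order estimated in [4].
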